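\documentclass[a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{notations}{Notations}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}

\begin{document}
\title{Singular arcs and chattering in minimal time spiking\\ of ChR2-controlled neuron models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the light stimulation that drives a neuron expressing Channelrhodopsin (ChR2) from rest to a threshold in minimal time. For the 3-states photocycle, Renault, Thieullen and Tr\'elat stated that optimal singular arcs exist exactly when they exist for a reduced system without photocycle. We show that this equivalence is false. We replace it by an exact reduction, valid in any dimension, which also bounds the number of switchings. We then prove that every conductance-based model, the complete Hodgkin--Huxley model included, has globally optimal singular arcs followed by infinitely many switchings, for a suitably fast and strong photocycle and an interval of thresholds near the ChR2 reversal potential. For a passive membrane with the published ChR2 constants, this happens for some threshold if and only if the leak is slower than the recovery of the channel. Finally, for the 3-states photocycle, and for the 4-states photocycle under inequalities that its published rates satisfy, we give a sufficient condition for the optimal light to be constant.
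\end{abstract}

\section*{Introduction}

This paper deals with the shape of the fastest optogenetic stimulus that makes a resting neuron model reach a given potential. For electrical stimuli, time optimal spiking has been studied on phase models (\cite{NM}, \cite{DL}), where the control acts on the neuron directly. Light acts through a population of ChR2 channels, and a channel that has been used must recover before it can open again (\cite{Nikolic}).

The optogenetic problem was introduced by Renault, Thieullen and Tr\'elat in \cite{RTT}, which is the closest earlier work; we know of no later result on its singular arcs. Their main result \cite[Theorem 1]{RTT} concerns the 3-states photocycle. It asserts that optimal singular extremals exist if and only if they exist for the reduced system in which the fraction of open channels is the control. They deduce that optimal controls are bang-bang for several planar models. The complete Hodgkin--Huxley model and the 4-states photocycle are treated there numerically.

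This reduction neglects the cost of desensitizing a channel, and the cost changes the answer. Theorem \ref{T1} gives the exact reduction: along a singular arc, the switching function of the reduced system equals $\ell e^{K_rt}$, where $K_r$ is the recovery rate, and $\ell>0$ when the threshold is below the ChR2 reversal potential. The theorem also bounds the number of switchings in terms of the reduced system. Theorem \ref{T2}, our main result, shows that such arcs occur in globally optimal controls and end with chattering. This holds for a slow passive membrane with the published ChR2 constants and thresholds near the highest reachable one. It also holds for \emph{every} conductance-based model, for suitable thresholds, once the published photocycle rates and conductance are multiplied by a large factor. In the opposite direction, Theorem \ref{T3} gives a condition, in any dimension, under which the optimal control has no switching at all. It covers the 4-states photocycle with its published rates.

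Chattering next to singular arcs of order two was discovered by Fuller \cite{Fuller}; see \cite{MP}, \cite{Kupka}, \cite{ZB} for the local theory and \cite{ZTC}, \cite{RBSS} for other applications. Our Lemma \ref{L1} is a version of that local theory. The main new step is the global Lemma \ref{L2}, which forces optimal trajectories onto the singular arc. It is a turnpike property (\cite{TZ}), and its Lyapunov function modifies the value-loss function of optimal growth theory (\cite{CS}).

Section \ref{S1} fixes the models and the optimality conditions. Section \ref{S2} contains the three theorems. Section \ref{S3} applies them to particular models and says what remains open.

\section{Preliminaries}\label{S1}
\subsection{Neuron models and photocycles}

A \emph{neuron model} is a smooth system $\dot x=f_0(x)=(F(v,w),G(v,w))$, where $x=(v,w)\in\R\times\R^{n-1}$ and $v$ is the membrane potential, together with an equilibrium $x_{eq}=(v_{eq},w_{eq})$. Let $E>v_{eq}$ be the reversal potential of ChR2, and let $\gamma>0$ be its maximal conductance divided by the capacitance $C_m$. The controlled neuron is
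\begin{equation}\label{red}
\dot x=f_0(x)+\sigma f_1(x),\qquad f_1=\gamma(E-v)\partial_v .
\end{equation}
When $\sigma$ itself is the control, \eqref{red} is the \emph{reduced system} of \cite{RTT}. We assume that some compact set $\mathcal D\ni x_{eq}$ is forward invariant under \eqref{red} for all bounded measurable $\sigma\ge0$.

The model is \emph{conductance-based} if
\[
F=\frac1{C_m}\sum_i g_i(w)(E_i-v),\qquad G_j=\alpha_j(v)(1-w_j)-\beta_j(v)w_j,\qquad w\in[0,1]^{n-1},
\]
with $g_i,\alpha_j,\beta_j\ge0$ and $\sum_i g_i(w_{eq})>0$. One can then take for $\mathcal D$ the product of a large segment with $[0,1]^{n-1}$. Since $F(\cdot,w_{eq})$ is affine, decreasing and zero at $v_{eq}$, every conductance-based model satisfies
\begin{equation}\label{out}
F(E,w_{eq})<0 .
\end{equation}

The light is a measurable function $u$ with values in $[0,U]$. In the 3-states photocycle, $\sigma=o$ and
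\begin{equation}\label{three}
\dot o=uc-K_do,\qquad \dot d=K_do-K_rd,\qquad c=1-o-d .
\end{equation}
In the 4-states photocycle, $\sigma=o_1+\rho o_2$ with $0<\rho<1$, and
\begin{align*}
\dot c_1&=-\eps_1uc_1+K_{d1}o_1+K_rc_2,& \dot o_1&=\eps_1uc_1-(K_{d1}+e_{12})o_1+e_{21}o_2,\\
\dot c_2&=-\eps_2uc_2+K_{d2}o_2-K_rc_2,& \dot o_2&=\eps_2uc_2-(K_{d2}+e_{21})o_2+e_{12}o_1 .
\end{align*}
All constants are positive. At rest, $x=x_{eq}$ and $c=1$ (respectively $c_1=1$), the other fractions being zero. Along a trajectory issued from rest, $c$ (respectively $c_1$) stays positive.

\subsection{The Pontryagin Maximum Principle for the spiking problem}

Given a threshold $V_s>v_{eq}$, the problem is to go from rest to $\{v=V_s\}$ in minimal time $t_f$. If $V_s$ is reachable, an optimal control exists, because the system is affine in $u$ and its trajectories are bounded. An optimal control cannot vanish almost everywhere on an initial interval, since that interval could be deleted.

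An optimal control also maximizes $v(t_f)$ among all controls on $[0,t_f]$; otherwise the threshold would be crossed earlier. We apply the Maximum Principle \cite{PMP} to this free endpoint problem. It states that $u$ maximizes the Hamiltonian along the solution $p$ of the adjoint equation with $p(t_f)=(1,0,\dots,0)$. We use this adjoint, up to a positive factor. Its component $p_x$ solves the adjoint equation of \eqref{red}, and
\[
q=\langle p_x,f_1(x)\rangle=\gamma(E-v)p_v
\]
is the switching function of the reduced system.

For the 3-states model, put $a=p_o$, $b=-p_d$ and $a^+=\max(a,0)$. The switching function is $ca$. Thus $u=U$ where $a>0$ and $u=0$ where $a<0$, and a \emph{singular arc} is a nontrivial interval on which $a=0$. Since $ua=Ua^+$, the adjoint equations are
\begin{equation}\label{ab}
\dot a=-q+K_d(a+b)+Ua^+,\qquad \dot b=K_rb-Ua^+,\qquad a(t_f)=b(t_f)=0 .
\end{equation}
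Integrating the second equation, and then the sum of the two, gives
\begin{equation}\label{bounds}
b(t)=U\int_t^{t_f}e^{-K_r(s-t)}a^+(s)\,ds\ge0,\qquad a(t)+b(t)\le\int_t^{t_f}q^+ .
\end{equation}
With $\theta=q-K_db$ and $\chi=\dot q-K_rq$ we obtain
\begin{equation}\label{chain}
\dot a=-\theta+K_da+Ua^+,\qquad \dot\theta=\chi+K_r\theta+K_dUa^+,\qquad \ddot\chi=A+Bu .
\end{equation}
Here $\chi,\dot\chi,A,B$ are smooth functions of the state and the adjoint. Indeed $\dot q=\langle p_x,[f_0,f_1]\rangle$ depends only on $(x,p_x)$, so $\dot\chi$ depends only on $(x,p_x,o)$.

\begin{definition}
An optimal control has a \emph{chattering singular arc} if there are $t_1<t_2<t_f$ such that $a=0$ and $0<u<U$ almost everywhere on $[t_1,t_2]$, and $a$ takes both signs in every right neighbourhood of $t_2$.
\end{definition}

Such a control is not bang-bang, and it switches infinitely often between $0$ and $U$. Below, $C$ denotes a positive constant that may change from line to line.

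\section{Structure of the optimal light stimulation}\label{S2}
\subsection{The exact reduction for the ChR2 3-states model}

\begin{theorem}\label{T1}
Consider any neuron model with the 3-states photocycle, and an optimal control.
\begin{itemize}
\item[i)] An interval $[t_1,t_2]$ is a singular arc if and only if $a(t_2)=0$ and
\begin{equation}\label{exact}
q(t)=\ell e^{K_rt}\ \text{ on }[t_1,t_2],\qquad\text{where }\ \ell=K_dU\int_{t_2}^{t_f}e^{-K_rs}a^+(s)\,ds .
\end{equation}
If $V_s<E$, then $\ell>0$ for every singular arc.
\item[ii)] Let $\Omega\ge0$ be given by $\Omega^2=\big(K_dU-\frac14(K_d+U-K_r)^2\big)^+$. If $\dot q-K_rq$ has $N<\infty$ zeros in $(0,t_f)$, the control is bang-bang with at most $N+1+2\lfloor\Omega t_f/\pi\rfloor$ switchings.
\end{itemize}
\end{theorem}

Condition \eqref{exact} says that the arc is singular for the reduced system with the additional running cost $\ell e^{K_rt}o$. The relation $q+K_dp_d=0$ behind it already appears in the proof of \cite[Lemma 1]{RTT}. There, $d$ is subsequently discarded because it does not enter the equation for $x$, which amounts to taking $\ell=0$. However, $d$ determines which functions $o$ are admissible, through $0\le\dot o+K_do\le U(1-o-d)$.

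\begin{proof}[Proof of Theorem \ref{T1}]
i) By \eqref{bounds}, $K_db(t_2)=\ell e^{K_rt_2}$. If $a=0$ on $[t_1,t_2]$, then \eqref{ab} gives $q=K_db=\ell e^{K_rt}$. Conversely, if $a(t_2)=0$ and \eqref{exact} holds, then $(0,\ell e^{K_rt}/K_d)$ solves the Lipschitz system \eqref{ab} on $[t_1,t_2]$ and equals $(a,b)$ at $t_2$, so $a=0$ there. If $V_s<E$, then $\dot a(t_f)=-q(t_f)<0$. Hence $a>0$ just before $t_f$, and $\ell>0$.

ii) Cut $[0,t_f]$ into $1+\lfloor\Omega t_f/\pi\rfloor$ segments of equal length. On each of them the equation
\[
\dot\beta=\beta^2-(K_d+U-K_r)\beta+K_dU
\]
has a solution. It is a constant if $\Omega=0$. Otherwise it is $\frac12(K_d+U-K_r)+\Omega\tan\Omega(t-t_0)$, where $t_0$ is the midpoint. For the Lipschitz function $\theta_1=\theta-\beta a^+$, \eqref{chain} gives, almost everywhere,
\[
\dot a=-\theta_1+\big(K_d+(U-\beta)\mathbf 1_{a>0}\big)a,\qquad
\dot\theta_1=\chi+\big(K_r+\beta\mathbf 1_{a>0}\big)\theta_1 .
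\]
Using integrating factors, we see that $\theta_1$ vanishes strictly between any two zeros of $a$, and $\chi$ strictly between any two zeros of $\theta_1$. So on each segment $a$ has at most two more zeros than $\chi$ has in the interior. It remains to add these bounds and to discount the zero at $t_f$.
\end{proof}

\subsection{Optimal singular arcs for the ChR2 3-states model}

For $0\le\lambda<K_r$ we introduce the assumption
\begin{equation}\tag{$H_\lambda$}
K_r<K_d,\qquad \frac{K_r-\lambda}{\gamma}\Big(1+\frac{K_d}{K_r}+\frac{K_d}{U}\Big)+\frac{K_r}{K_d+U}<1 .
\end{equation}
It follows from $(H_0)$, which the published constants satisfy (Appendix \ref{App}).

\begin{theorem}\label{T2}
Consider the 3-states photocycle.
\begin{itemize}
\item[i)] Take the passive membrane $\dot v=-\lambda v$, with $0<\lambda<K_r$, and assume $(H_\lambda)$. Let $V_{max}$ be the supremum of the reachable potentials. For all $V_s<V_{max}$ close enough to $V_{max}$, every optimal control has a chattering singular arc.
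\item[ii)] Take any neuron model satisfying \eqref{out}, for instance any conductance-based model. Assume $(H_0)$, and replace $(K_d,K_r,U,\gamma)$ by $\eta^{-1}(K_d,K_r,U,\gamma)$. There are $0<r_1<r_2$ such that, for all small $\eta>0$, every threshold $V_s\in(E-r_2\eta,E-r_1\eta)$ is reachable and every optimal control for it has a chattering singular arc.
\end{itemize}
\end{theorem}

The proof rests on two lemmas. The first says that an extremal which is almost singular for long enough is exactly singular. Its part i) uses a homogeneous Lyapunov function, as in finite-time stability theory (\cite{BB}). Its part ii) is a form of the classical junction condition (\cite{MP}, \cite{ZB}).

\begin{lemma}\label{L1}
Let \eqref{chain} hold on a segment $I$, with $0\le u\le U$ and $ua=Ua^+$. Suppose that, for some $0<m\le M$,
\begin{equation}\label{sign}
-M\le A\le-m,\qquad m\le A+UB\le M\qquad\text{on }I .
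\end{equation}
Let $t_1<t_2$ be interior points of $I$.
\begin{itemize}
\item[i)] There is $\delta>0$, depending only on $m,M,K_d,K_r,U$, such that if $[t_1-1,t_2+1]\subset I$ and $|a|,|\theta|,|\chi|,|\dot\chi|\le\delta$ on $[t_1-1,t_2+1]$, then $a=0$ on $[t_1,t_2]$.
\item[ii)] If $a=0$ on $[t_1,t_2]$, then $0<u<U$ almost everywhere there. Moreover, either $a$ vanishes on a right neighbourhood of $t_2$, or it takes both signs in every such neighbourhood.
\end{itemize}
\end{lemma}

\begin{proof}
i) Put $X=(a,-\theta,-\chi,-\dot\chi)$ and $R=(X_1^6+X_2^8+X_3^{12}+X_4^{24})^{1/24}$. Then $|X_i|\le R^{5-i}$, and $R\le1$ if $\delta$ is small. By \eqref{chain} and \eqref{sign},
\[
\dot X_1=X_2+O(|X_1|),\quad \dot X_2=X_3+O(R^3),\quad \dot X_3=X_4,\quad |\dot X_4|\le M,\quad X_1\dot X_4\le-m|X_1| .
\]
In particular $|\dot X_i|\le CR^{4-i}$, so $|\dot R|\le C$ where $R>0$. It follows that
\begin{align*}
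\tfrac{d}{dt}(X_2X_3-X_1X_4)&\ge X_3^2+m|X_1|-CR^5,\\
\tfrac{d}{dt}(X_3X_4^3)&\ge\tfrac12X_4^4-\tfrac92M^2X_3^2,\\
\tfrac{d}{dt}(X_1X_2R^{-2})&\ge X_2^2R^{-2}-C|X_1| .
\end{align*}
The function $X_1X_2R^{-2}$, extended by $0$ at the origin, is of class $C^1$ with zero gradient there. By weighted homogeneity, $|X_1|+X_2^2R^{-2}+X_3^2+X_4^4\ge R^4/C$. Choose $k>0$ small, and then $\delta$ small. The function
\[
\Lambda=X_2X_3-X_1X_4+k\,(X_3X_4^3+X_1X_2R^{-2})
\]
then satisfies $|\Lambda|\le CR^5$ and $\dot\Lambda\ge R^4/C$. Hence $\dot\Lambda\ge k_1|\Lambda|^{4/5}$, with $k_1>0$ independent of $\delta$.

Let $t\in[t_1,t_2]$. If $\Lambda(t)>0$, then $\Lambda(t+1)\ge(k_1/5)^5$. If $\Lambda(t)<0$, then $\Lambda(t-1)\le-(k_1/5)^5$. Both are impossible for small $\delta$. So $\Lambda=0$ on $[t_1,t_2]$, and therefore $R=0$ there.

ii) The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Applying this four times in \eqref{chain} gives $\theta=\chi=\dot\chi=\ddot\chi=0$ almost everywhere on $\{a=0\}$. Thus $u=-A/B\in(0,U)$ on $[t_1,t_2]$, and $X(t_2)=0$.

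Suppose that $a\ge0$ on $[t_2,t_3]\subset I$. Then $\ddot\chi\ge0$ almost everywhere there, by \eqref{sign}. We get in turn $\chi\ge0$, $\theta\ge0$ and $\dot a\le(K_d+U)a$, so that $a=0$ on $[t_2,t_3]$. If $a\le0$ on $[t_2,t_3]$, we get likewise $\chi\le0$, $\theta\le0$, $\dot a\ge K_da$, and again $a=0$.
\end{proof}

Both parts of Theorem \ref{T2} will be reduced to one problem on a half-line.

\begin{notations}\rm
Let $\mathcal O$ be the set of solutions $(o,d)$ of \eqref{three} on $(-\infty,0]$ with $o,d,c\ge0$, for all admissible controls. It is described by linear constraints, so it is convex, and it is compact for locally uniform convergence. Its elements satisfy $o\le U/(K_d+U)$, because $\dot o\le U-(K_d+U)o$. They also satisfy $c>0$: since $\dot c=K_rd-uc$, a zero of $c$ would force $c=d=o=0$ at all earlier times. Set
\[
\nu_o(t)=\int_{-\infty}^t\exp\Big(-\int_s^t(\lambda+\gamma o)\Big)ds\ \ge\ \frac1{\lambda+\gamma}.
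\]
When finite, $\nu_o$ solves
\begin{equation}\label{limit}
\dot\nu=1-(\lambda+\gamma o)\nu .
\end{equation}
Under $(H_\lambda)$, the constants
\[
o^*=\frac{K_r-\lambda}\gamma,\qquad d^*=\frac{K_do^*}{K_r},\qquad c^*=1-o^*-d^*,\qquad u^*=\frac{K_do^*}{c^*}
\]
satisfy $c^*>0$ and $0<u^*<U$. They define an element of $\mathcal O$, with $\nu_{o^*}=1/K_r$. By Fatou's lemma, $\nu_o(0)$ attains a minimum $\nu_{min}\in(0,\infty)$ on $\mathcal O$.

A minimizer maximizes $-\nu(0)$ on every segment $[t,0]$, given the state at time $t$. It therefore satisfies the Maximum Principle with $p_\nu(0)=-1$. So \eqref{ab}--\eqref{chain} hold with $t_f=0$ and $q=-\gamma\nu p_\nu$. Here $q>0$ and $\dot q=q/\nu$.
\end{notations}

\begin{lemma}\label{L2}
Let $0\le\lambda<K_r$ and assume $(H_\lambda)$. For every minimizer there is $t^*<0$ such that, on $(-\infty,t^*]$,
\[
a=0,\qquad(\nu,o,d,u)=(1/K_r,o^*,d^*,u^*),\qquad A<0<A+UB,
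\]
and $a$ does not vanish identically on any right neighbourhood of $t^*$.
\end{lemma}

\begin{proof}
Put $\zeta=-\log(K_r\nu)$, $\omega=\gamma(o-o^*)$, $\Delta=\gamma(d-d^*)$ and $\xi=1/\nu-K_r=K_r(e^\zeta-1)$. Then $\omega,\Delta,\xi$ are bounded, $\zeta$ is bounded above, and
\begin{equation}\label{st}
\dot\zeta=\omega-\xi,\qquad \dot\omega=\gamma c^*(u-u^*)-u(\omega+\Delta)-K_d\omega,\qquad \dot\Delta=K_d\omega-K_r\Delta .
\end{equation}
Since $a>0$ just before $0$, we have $b>0$ on $(-\infty,0)$. Define there $\alpha=a/b$, $Q=q/b>0$ and $\vartheta=Q-K_d$. From \eqref{ab},
\begin{equation}\label{ad}
\dot Q=Q(\xi+U\alpha^+),\qquad \dot\alpha=-\vartheta+(K_d-K_r)\alpha+U\alpha^+(1+\alpha).
\end{equation}

\emph{Step 1: two inequalities.} We claim that
\begin{equation}\label{two}
W:=Q\zeta+\alpha\omega-\Delta\ge0,\qquad \Delta-K_d\zeta\ge0 .
\end{equation}
Fix $t<0$ and $h\in(0,1)$. Define a competitor in $\mathcal O$ by following $(1-h)(o,d)+h(o^*,d^*)$ until time $t$, and applying $u$ afterwards. By H\"older's inequality, $\log\nu_o(t)$ is convex in $o$. At time $t$ the competitor therefore satisfies
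\[
\zeta_h\ge(1-h)\zeta,\qquad(\omega_h,\Delta_h)=(1-h)(\omega,\Delta).
\]
Let $S$ be the map that sends $(\zeta,\omega,\Delta)$ at time $t$ to $-\nu(0)$, under the control $u$. It is increasing in $\zeta$. By minimality, $S\big((1-h)(\zeta,\omega,\Delta)(t)\big)\le S\big((\zeta,\omega,\Delta)(t)\big)$. The gradient of $S$ at $(\zeta,\omega,\Delta)(t)$ is the adjoint vector in these coordinates, namely $\gamma^{-1}(q,a,-b)(t)$. Letting $h\to0$ gives $W(t)\ge0$.

For the second inequality, \eqref{st} gives
\[
\frac d{dt}\Big(e^{K_rt}(\Delta-K_d\zeta)\Big)=K_de^{K_rt}(\xi-K_r\zeta)\ge0 .
\]
As $\Delta-K_d\zeta$ is bounded below, integration from $-\infty$ shows that it is nonnegative.

\emph{Step 2: a Lyapunov function.} Adding the inequalities \eqref{two} gives $\vartheta\zeta+\alpha\omega\ge0$. Hence
\[
\mathcal V=(\vartheta\zeta+\alpha\omega)+\Big(Q-K_d-K_d\log\frac Q{K_d}\Big)+\frac U2(\alpha^+)^2
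\]
is a sum of three nonnegative terms. By \eqref{st}, \eqref{ad} and $u\alpha=U\alpha^+$, their derivatives are respectively
\begin{align*}
&Q\zeta\xi-\vartheta\xi+U\alpha^+W+\gamma\alpha P,\qquad\text{where }P=c^*(u-u^*)-K_r(o-o^*),\\
&\vartheta\xi+U\alpha^+\vartheta,\\
&-U\alpha^+\vartheta+U(\alpha^+)^2(K_d-K_r+U+U\alpha^+).
\end{align*}
Where $\alpha<0$ we have $u=0$, so $P\le-(K_d-K_r)o^*<0$. Where $\alpha>0$ we have $u=U$, so
\[
P\ge U\Big[1-o^*\Big(1+\frac{K_d}{K_r}+\frac{K_d}U\Big)-\frac{K_r}{K_d+U}\Big]>0
\]
by $(H_\lambda)$. Summing, we find a constant $k>0$ such that
\begin{equation}\label{lyap}
\dot{\mathcal V}\ge Q\zeta\xi+k|\alpha|\ge0 .
\end{equation}

\emph{Step 3: convergence as $t\to-\infty$.} On $(-\infty,-1]$ we have $0\le\mathcal V\le\mathcal V(-1)$. So $Q$ stays in a compact subset of $(0,\infty)$, and $\alpha^+$ is bounded. Since $\dot\alpha<0$ whenever $\alpha<-K_d/(K_d-K_r)$, the function $\alpha$ is also bounded below on this half-line. By \eqref{st} and \eqref{ad}, the functions $\zeta,\alpha,\dot\zeta,\dot\alpha$ are then Lipschitz there.

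By \eqref{lyap}, $\zeta\xi$ and $|\alpha|$ are integrable on $(-\infty,-1]$. Uniform continuity gives $\zeta,\alpha\to0$, and then $\dot\zeta,\dot\alpha\to0$. The equations yield $\omega\to0$ and $\vartheta\to0$. Finally $\Delta(t)=K_d\int_{-\infty}^te^{-K_r(t-s)}\omega(s)\,ds\to0$.

\emph{Step 4: the limit is attained.} Differentiating $\dot q=q/\nu$ gives
\[
\chi=q\xi,\qquad \dot\chi=\frac q\nu\,\omega,\qquad A+Bu=\frac q\nu\Big(\gamma(uc-K_do)+(\lambda+\gamma o)\omega\Big).
\]
Thus, as $t\to-\infty$, we have $(a,\theta,\chi,\dot\chi)/q\to0$ and
\[
\frac Aq\to-\gamma K_rc^*u^*<0,\qquad \frac{A+UB}q\to\gamma K_rc^*(U-u^*)>0 .
\]
On $[t-1,t+2]$, divide the adjoint by $q(t)$. Since $\dot q/q$ is bounded, Lemma \ref{L1} i) applies for all sufficiently negative $t$, with $m,M$ independent of $t$. So $a$ vanishes on a half-line. Let $(-\infty,t^*]$ be the largest one; then $t^*<0$. On it $\chi=\dot\chi=0$, hence $\xi=\omega=\Delta=0$ and $u=u^*$. The signs of $A$ and $A+UB$ follow from the formula above.
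\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
In case i), the variable $\nu=(E-v)/(\lambda E)$ solves \eqref{limit}. A trajectory on $[-T,0]$, extended by rest to earlier times, gives an element of $\mathcal O$ with $\nu=\nu_o$. So no value below $\nu_{min}$ is reachable.

In case ii), set $\lambda=0$, $J=-F(E,w_{eq})>0$ and $\nu=(E-v)/(\eta J)$, and measure time in units of $\eta$. The photocycle becomes \eqref{three} with the original constants, and the neuron becomes
\begin{equation}\label{scaled}
\dot\nu=-J^{-1}F(E-\eta J\nu,w)-\gamma o\nu,\qquad \dot w=\eta\,G(E-\eta J\nu,w).
\end{equation}
This system has the form \eqref{red}, with potential $-\nu$, and it is smooth in $\eta$ up to $\eta=0$. The resting value of $\nu$ is $(E-v_{eq})/(\eta J)$. Since $x$ stays in $\mathcal D$, during a time at most $\eta^{-1/2}$ after leaving rest we have
\begin{equation}\label{err}
|w-w_{eq}|\le C\sqrt\eta,\qquad |\dot\nu-1+\gamma o\nu|\le C\sqrt\eta+C\eta|\nu| .
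\end{equation}
In both cases, let $\nu_s$ be the value of $\nu$ at the threshold.

\emph{Step 1: reachability.} Let $(\bar o,\bar u)$ be a minimizer, and apply $\bar u$ on $[-T,0]$, starting from rest. On $[-T,t^*]$, \eqref{three} is an autonomous affine system whose matrix has negative trace and positive determinant. Hence $|o-\bar o|\le Ce^{-k(t+T)}$ on $[-T,0]$, for some $k>0$. The function $\exp(-\int_s^0(\lambda+\gamma o))$ is thus at most $Ce^{K_rs}$, and as $T\to\infty$ it converges pointwise to the same expression with $\bar o$.

Variation of constants and dominated convergence give $\nu(0)\to\nu_{min}$. In case i) this holds as $T\to\infty$, so $V_{max}$ corresponds to $\nu_{min}$. In case ii) it holds with $T=\eta^{-1/2}$ as $\eta\to0$: the errors in \eqref{err} contribute factors $1+O(\sqrt\eta)$, and the initial value contributes $O(\eta^{-1}e^{-K_r/\sqrt\eta})$.

\emph{Step 2: reduction to a claim.} We claim that there is $\delta_0>0$ such that every optimal control has a chattering singular arc, provided that $\nu_{min}<\nu_s<\nu_{min}+\delta_0$ and, in case ii), that $\eta<\delta_0$ and $t_f\le\eta^{-1/2}$. This gives i). By Step 1, $t_f\le\eta^{-1/2}$ for all $\nu_s\in(\nu_{min}+\delta_0/2,\nu_{min}+\delta_0)$ once $\eta$ is small. So the claim also gives ii), with $r_1=J(\nu_{min}+\delta_0/2)$ and $r_2=J(\nu_{min}+\delta_0)$.

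\emph{Step 3: compactness.} Suppose that the claim fails. Take counterexamples for $\delta_0=1/j$, and shift them to intervals $[-T_j,0]$. In case i), extend them by rest. In case ii), the bound $|\dot\nu_j|\le C+\gamma\nu_j$ shows that $\nu_j$ is bounded on each compact interval, uniformly in $j$; since $\nu_j(-T_j)\to\infty$, it also shows that $T_j\to\infty$.

Along a subsequence, the controls converge weakly-$*$ and the states uniformly, on every compact subset of $(-\infty,0]$. The limit has $(o,d)\in\mathcal O$, and $w=w_{eq}$ in case ii). Its component $\nu$ is a positive solution of \eqref{limit} with $\nu(0)=\nu_{min}$. Variation of constants gives $\nu(0)\ge\nu_o(0)$. Hence the limit is a minimizer and $\nu=\nu_o$. By Lemma \ref{L2}, $o=o^*>0$ near $-\infty$, so $T_j\to\infty$ in case i) as well.

Normalize the adjoints by $p_\nu(0)=-1$. They solve linear equations that are affine in the control, with fixed terminal data, so they converge locally uniformly. For $\eta=0$ and $w=w_{eq}$, the equations for $(\nu,o,d,p_\nu,a,b)$ are those of the half-line problem. Therefore $a_j,\theta_j,\chi_j,\dot\chi_j,A_j,B_j$ converge locally uniformly to the corresponding functions for the minimizer.

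\emph{Step 4: contradiction.} By Lemma \ref{L2}, there is $t'\in(t^*,0)$ such that $a(t')\ne0$ and $A<0<A+UB$ on $I=[t^*-3,t']$. For large $j$ we have $a_j(t')\neq0$, and \eqref{sign} holds on $I$ with $m,M$ independent of $j$. Moreover $a_j,\theta_j,\chi_j,\dot\chi_j\to0$ uniformly on $[t^*-3,t^*]$. By Lemma \ref{L1} i), $a_j=0$ on $[t^*-2,t^*-1]$ for large $j$. The maximal singular arc containing this segment ends before $t'$. Lemma \ref{L1} ii) now provides a chattering singular arc, which is a contradiction.
\end{proof}

\subsection{Optimality of constant light for both ChR2 models}

Set $(K,\kappa)=(K_d,K_r)$ for the 3-states model and $(K,\kappa)=(e_{12},e_{21}+\rho e_{12})$ for the 4-states model. For the latter we assume
\begin{equation}\label{four}
\begin{gathered}
\eps_1\ge\eps_2,\qquad K_{d1}\ge K_{d2},\qquad \eps_1K_{d2}\ge\eps_2(\kappa+\rho K_{d1}),\\
e_{21}\ge2K_r,\qquad 2K_{d1}\ge2e_{12}+e_{21}.
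\end{gathered}
\end{equation}
The published rates satisfy these inequalities (Appendix \ref{App}).

\begin{theorem}\label{T3}
Consider any neuron model, with the 3-states photocycle or with the 4-states photocycle under \eqref{four}. Let $u$ be an optimal control along which $q>0$ on $[0,t_f]$. Suppose that every $\tau\in(0,t_f)$ satisfies at least one of the conditions
\[
\text{\rm(a)}\quad q(\tau)>K\int_\tau^{t_f}q,\qquad\qquad\text{\rm(b)}\quad \dot q>\kappa q\ \text{ on }(0,\tau).
\]
Then $u=U$ almost everywhere.
\end{theorem}

\begin{proof}
\emph{The 3-states model.} We have $a>0$ just before $t_f$. Suppose that $a$ vanishes in $(0,t_f)$, and let $\tau$ be its last zero there. Then $\dot a(\tau)\ge0$, so $\theta(\tau)\le0$, and (a) fails by \eqref{bounds}. By (b) and \eqref{chain}, $\dot\theta>K_r\theta$ on $(0,\tau)$, hence $\theta<0$ on $[0,\tau)$. Then $\dot a>(K_d+u)a$, hence $a<0$ on $[0,\tau)$. So $u$ vanishes on an initial interval, which is impossible.

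\emph{The 4-states model.} A prime denotes $-d/dt$. Put $a_i=p_{o_i}-p_{c_i}$, $b=p_{c_1}-p_{c_2}$ and $D=p_{o_1}-p_{o_2}=a_1+b-a_2$. The switching function is $\eps_1c_1a_1+\eps_2c_2a_2$, and
\begin{align*}
p_{c_1}'&=\eps_1ua_1,& p_{o_1}'&=q-K_{d1}a_1-e_{12}D,\\
p_{c_2}'&=\eps_2ua_2+K_rb,& p_{o_2}'&=\rho q-K_{d2}a_2+e_{21}D .
\end{align*}
These are the backward equations of a Markov chain with reward rates in $[0,q]$. The four unknowns therefore lie in $[0,\int_t^{t_f}q]$, and $D(t)\le\int_t^{t_f}q$. We shall use twice the fact that a linear system with nonnegative off-diagonal coefficients and nonnegative forcing preserves nonnegativity.

Just before $t_f$, both $a_1$ and $a_2$ are positive. Let $(\tau,t_f)$ be the largest interval on which this holds. On it $u=U$. Suppose that $\tau>0$, and set
\begin{gather*}
r=a_2-\rho a_1,\qquad k=\frac{\eps_2U}{K_{d2}+\eps_2U},\qquad Z=b-kr,\\
m_1=(1-\rho)\kappa+\rho\big(K_{d1}-K_{d2}+(\eps_1-\eps_2)U\big),\qquad m_2=(\eps_1-\rho\eps_2)U-km_1 .
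\end{gather*}
On $(\tau,t_f)$ the adjoint equations give
\begin{align*}
r'&=m_1a_1+(\kappa-K_r)(Z+kr)-(\kappa+K_{d2}+\eps_2U)r,\\
Z'&=m_2a_1+k(1-k)(\kappa-K_r)r-\big(K_r+k(\kappa-K_r)\big)Z .
\end{align*}
By \eqref{four}, we have $\kappa\ge K_r$, $m_1\ge0$ and
\[
m_2=\frac{U}{K_{d2}+\eps_2U}\Big(\eps_1K_{d2}-\eps_2\big((1-\rho)\kappa+\rho K_{d1}\big)+(1-\rho)\eps_1\eps_2U\Big)\ge0 .
\]
Hence $r,Z\ge0$ on $[\tau,t_f]$. In particular $a_2\ge\rho a_1$, so necessarily $a_1(\tau)=0$ and $a_1'(\tau)\le0$.

Now put $\Theta=e_{12}D-q$, $\bar a=-a_1$ and $Y=D+a_1$. Whatever the control,
\begin{align*}
\bar a'&=\Theta-(K_{d1}+\eps_1u)\bar a,\\
\Theta'&=(\dot q-\kappa q)+e_{12}(K_{d1}\bar a+K_{d2}a_2)-(e_{12}+e_{21})\Theta,\\
a_2'&=\rho q+(e_{21}-K_r)Y+(e_{21}-2K_r)\bar a-(K_{d2}+K_r+\eps_2u)a_2,\\
Y'&=(2-\rho)q+(2K_{d1}+\eps_1u-2e_{12}-e_{21})\bar a+K_{d2}a_2-(2e_{12}+e_{21})Y .
\end{align*}
The first equation gives $\Theta(\tau)\ge0$, that is, $0<q(\tau)\le e_{12}D(\tau)$. So (a) fails, (b) holds, and the four unknowns are nonnegative at $\tau$. By (b) and \eqref{four} they stay nonnegative on $[0,\tau]$. Since (b) is strict, $\Theta>0$ and then $\bar a>0$ on $[0,\tau)$. At time $0$ the switching function equals $\eps_1a_1(0)<0$. So $u$ vanishes on an initial interval, which is impossible.
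\end{proof}

\section{Application to some neuron models}\label{S3}

When $V_s<E$, we use the coordinate $z=-\log(E-v)$ on the compact set $\mathcal D\cap\{v\le V_s\}$. In this coordinate $f_1=\gamma\partial_z$ and $q=\gamma p_z$. The adjoint $(p_z,p_w)$ therefore solves a linear equation whose matrix is bounded by a constant $L$ independent of $\gamma$, of $U$ and of the control.

\subsection{The passive membrane}

The model $\dot v=-\lambda v$, with $\lambda>0$ and a threshold, is the leaky integrate-and-fire neuron. Its trajectories stay in $\{v<E\}$. There the reduced system has no singular extremal, because $q=0$ forces $p_v=0$.

\begin{proposition}\label{P1}
Consider the passive membrane.
\begin{itemize}
\item[i)] If $\lambda\ge\kappa$, then $u\equiv U$ is the only optimal control for every reachable threshold. This holds for the 3-states photocycle, and for the 4-states photocycle under \eqref{four}.
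\item[ii)] For the 3-states photocycle under $(H_0)$, an optimal singular arc exists for some threshold if and only if $\lambda<K_r$.
\end{itemize}
\end{proposition}

\begin{proof}
An optimal control does not vanish on an initial interval, so $0<v<E$ for $t>0$. Hence $q>0$ and $\dot q/q=\lambda E/(E-v)>\lambda$. Theorem \ref{T3}, with condition (b), gives i). Part ii) follows from i) and Theorem \ref{T2} i).
\end{proof}

With the constants of Appendix \ref{App}, the equivalence of \cite[Theorem 1]{RTT} thus fails for every membrane time constant above $1/K_r\simeq47.6$ ms. The steady state of Lemma \ref{L2} explains why. It pays to hold the potential at $E(1-\lambda/K_r)$ with a dim light, which keeps enough channels available for the final pulse.

\subsection{The FitzHugh--Nagumo and Morris--Lecar models}

The FitzHugh--Nagumo model is given by $F=v-v^3/3-w$ and $G=0.08(v+0.7-0.8w)$. A large sublevel set of $0.08(v-E)^2+w^2$ serves as $\mathcal D$. The Morris--Lecar model, with the constants of \cite[Table 1]{RTT}, is given by
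\begin{align*}
20F&=4.4\,m_\infty(v)(120-v)-8w(v+84)-2(v+60),& m_\infty(v)&=\tfrac12\big(1+\tanh\tfrac{v+1.2}{18}\big),\\
G&=\varphi\big(\tfrac{v-2}{30}\big)(1-w)-\varphi\big(\tfrac{2-v}{30}\big)w,&\varphi(s)&=0.02\cosh(s/2)(1+\tanh s).
\end{align*}
Here $\mathcal D$ is the product of a large segment with $[0,1]$. Since $\frac{d}{ds}\log\varphi=\frac12\tanh\frac s2+1-\tanh s>0$, both models have $\partial_vG>0$ on $\mathcal D$.

As observed in \cite{RTT}, their reduced systems have no singular extremal in $\mathcal D\cap\{v<E\}$: if $p_v$ vanishes on an interval, then so does $p_w\partial_vG$. The next proposition shows that the bang-bang conclusion of \cite[Propositions 1 and 2]{RTT} nevertheless needs a restriction on the constants, and it provides one.

\begin{proposition}\label{P2}
Consider one of these two models with the 3-states photocycle.
\begin{itemize}
\item[i)] If $E\ge2$ (FitzHugh--Nagumo) or $E\ge65$ (Morris--Lecar), there are ChR2 constants and an interval of thresholds below $E$ for which every optimal control has a chattering singular arc.
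\item[ii)] Fix $K_d$, $K_r$, $V_s<E$ and $T>0$. There is $U_0>0$, independent of $\gamma$, such that if $U\le U_0$ and $t_f\le T$, every optimal control is bang-bang with finitely many switchings.
\end{itemize}
\end{proposition}

\begin{proof}
i) By Theorem \ref{T2} ii), it suffices to check \eqref{out}. For FitzHugh--Nagumo, $v_{eq}<-1$, so $w_{eq}=v_{eq}-v_{eq}^3/3>-2/3\ge E-E^3/3$. For Morris--Lecar, $20F(E,w_{eq})\le4.4\times55-2\times125<0$.

ii) Suppose that zeros of $a$ accumulate at $t_0$. The interlacing in the proof of Theorem \ref{T1} ii) gives $\theta(t_0)=\chi(t_0)=0$. Since $\partial_zG$ is bounded away from $0$, the equality $\chi(t_0)=0$ implies $|p_w(t_0)|\le C|p_z(t_0)|$. Hence $q(t_0)\ne0$, and $|q|\le Ce^{LT}|q(t_0)|$ on $[t_0,t_f]$, with $C$ independent of $\gamma$ and $U$. By \eqref{bounds},
\[
|q(t_0)|=K_db(t_0)\le CK_dUT^2e^{LT}|q(t_0)|,
\]
which is impossible for small $U$.
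\end{proof}

\subsection{The complete Hodgkin--Huxley model}

Whether optimal singular controls can be excluded for this four-dimensional conductance-based model \cite{HH} was left open in \cite{RTT}. The answer depends on the ChR2 constants and on the threshold.

\begin{proposition}\label{P3}
Consider the complete Hodgkin--Huxley model, or any other conductance-based model.
\begin{itemize}
\item[i)] For the 3-states photocycle, there are ChR2 constants and an interval of thresholds below $E$ for which every optimal control has a chattering singular arc.
\item[ii)] Fix $V_s<E$, and fix the rates of the 3-states photocycle, or of the 4-states photocycle under \eqref{four}. There is $T_*>0$, independent of $\gamma$ and $U$, such that $u\equiv U$ is the only optimal control whenever $t_f\le T_*$. For each $U$, this is the case for all sufficiently large $\gamma$.
\end{itemize}
\end{proposition}

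\begin{proof}
Part i) follows from Theorem \ref{T2} ii). For ii), choose $T_*$ with $e^{LT_*}\le3/2$ and $3KT_*\le1$. Since $p_w(t_f)=0$, Gronwall's inequality gives $|q/q(t_f)-1|\le1/2$ on $[0,t_f]$. So condition (a) of Theorem \ref{T3} holds for every $\tau\in(0,t_f)$. Finally, under constant light, $\dot z\ge\gamma\sigma-C$ below the threshold, where $\sigma(t)>0$ for $t>0$ and neither $\sigma$ nor $C$ depends on $\gamma$. Hence $t_f\to0$ as $\gamma\to\infty$.
\end{proof}

\subsection{Conclusions}

For the 3-states photocycle, singular arcs and switchings are governed by $\dot q-K_rq$ rather than by $q$, and no conductance-based model has the bang-bang property for all ChR2 constants and thresholds. These results do not contradict the simulations of \cite{RTT}, which use other parameters than our examples. In particular, we do not determine the optimal control of the complete Hodgkin--Huxley model for the published ChR2 constants and the threshold of $90$ mV used there.

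\appendix
\section{Numerical constants for the ChR2 models}\label{App}

By published constants we mean those of \cite[Appendix C]{RTT}. Rates are in $\mathrm{ms}^{-1}$.

For the 3-states model, $K_d=0.2$, $K_r=0.021$ and $U=0.028$, so that $\Omega=0$ in Theorem \ref{T1}. The maximal conductance is $0.65\ \mathrm{mS/cm^2}$, and we take $C_m\le1\ \mu\mathrm{F/cm^2}$, as for the Hodgkin--Huxley membrane. Then $\gamma\ge0.65$, and $(H_0)$ holds because
\[
\frac{0.371}{0.65}+\frac{0.021}{0.228}<0.67 .
\]
It remains true for all larger $U$.

For the 4-states model, $K_{d1}=0.13$, $K_{d2}=0.025$, $e_{12}=0.053$, $e_{21}=0.023$, $K_r=0.004$, $\eps_1=0.5$, $\eps_2=0.1$ and $\rho=0.05$. Thus $\kappa=0.02565$. The first two inequalities of \eqref{four} are clear, and the last three read $0.0125\ge0.003215$, $0.023\ge0.008$ and $0.26\ge0.129$.

\end{document}
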